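\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dn}[1]{\lVert#1\rVert_{\A^*}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\Span}{span}

\title{Greedy Optimization on General Atomic Sets:\\ A Corrected Guarantee and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Thomas Zhang's \emph{Sparse Optimization on General Atomic Sets} is a linear convergence rate for greedy maximization of a restricted strongly concave, smooth function, stated in terms of a sparse atomic condition number. As printed, the theorem is false: we give a counterexample in $\R^5$ with a least squares objective and exact oracles. Its dependence on the precision of the linear oracle is also incorrect. We prove a corrected theorem, for every atomic set and both oracles, by a single chain of inequalities that uses no lemmas. On all six families of atomic sets tabulated by Zhang, the corrected condition number is at least as large as the original, so the printed theorem follows there, apart from the unavoidable change in the precision of the linear oracle.
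\end{abstract}

\section{Background and Definitions}

Vectors of small support and matrices of low rank are both short linear combinations of simple elements, called atoms. A greedy algorithm builds such a combination one atom at a time, and one would like to compare its output with the best combination of a given length.

Let $\HH$ be a real inner product space. An \emph{atomic set} is a nonempty set $\A=-\A$ of unit vectors in $\HH$. We write
\[
\dn{w}:=\sup_{a\in\A}\ip{w,a},
\]
and call a vector \emph{$m$-sparse} if it lies in the span of at most $m$ atoms. For a differentiable $f:\HH\to\R$ and a finite $U\subseteq\A$, let $B^{(U)}$ maximize $f$ on $\Span U$, and put $g(U):=f(B^{(U)})-f(0)$. Then $g$ is monotone and $g(\emptyset)=0$. The problem is
\[
(P)\qquad \max\ g(U)\quad\text{s.t.}\quad U\subseteq\A,\ |U|\le r .
\]

\begin{definition}[Sparse Condition Number of the Objective]
Suppose that for every span $V$ of at most $m$ atoms and every $x\in V$ there are constants $0<\mu\le L<\infty$ with
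\begin{equation}\label{eq:rsc}
-\frac L2\norm h^2\le f(x+h)-f(x)-\ip{\nabla f(x),h}\le-\frac\mu2\norm h^2
\qquad\text{for all }h\in V.
\end{equation}
Take the best constants for each pair $(V,x)$ with $V\ne\{0\}$, and let $\sigma_m$ be the infimum of the ratios $\mu/L$.
\end{definition}

We assume \eqref{eq:rsc} with $m=k+r$, where $k$ is the number of greedy steps. In particular, the maximizers $B^{(U)}$ that we use exist. Requiring the constants to be uniform in $x$ or in $V$ can only decrease $\sigma_m$, so our results cover those conventions too. For example, $\sigma_m\ge\mu_m/L_m$ if $\mu_m$ and $L_m$ are valid for all pairs of $m$-sparse vectors.

Greedy guarantees under such hypotheses have been studied extensively. For the standard basis, see Shalev-Shwartz, Srebro and Tong Zhang \cite{SSZ}, and the weak submodularity approach of Das and Kempe \cite{DK} and Elenberg et al.\ \cite{EKDN}. Khanna et al.\ \cite{KEDN} treat low-rank matrices. For general dictionaries, see Yuan and Yan \cite{YY}, Temlyakov \cite{Tem}, who assumes an incoherence property, and Locatello et al.\ \cite{Loc}, whose constants are taken over the whole span of $\A$. Thomas Zhang \cite[Theorem 2.4]{Z} states a guarantee for arbitrary atomic sets that involves only sparse quantities.

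Our aim is a short proof of that guarantee. It cannot be proved exactly as printed, because it is false. We establish the following instead:
\begin{itemize}
\item a corrected theorem of the same form, for every atomic set (Theorem \ref{thm:main});
\item the bound with the original condition number for all six families tabulated in \cite{Z} (Corollary \ref{cor:table});
\item counterexamples showing that both corrections are needed, and a sense in which the proof loses nothing (Section \ref{sec:need}).
\end{itemize}

The method has clear precedents. Estimating greedy progress by a trial step along one atom is standard, and is used in \cite{SSZ,Tem}. The simplification here comes from a step length that makes the smoothness bound an exact multiple of the strong concavity bound.

\section{Atomic Condition Numbers and Greedy Improvements}

We first recall the quantity used in \cite{Z}, and then define its replacement.

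\begin{definition}[Sparse Atomic Condition Number \cite{Z}]
The number $\theta_m$ is the infimum of $\dn d/\norm d$ over all nonzero $m$-sparse vectors $d$.
\end{definition}

\begin{definition}[Bilinear Atomic Condition Number]
The number $\tau_{k,r}$ is the largest $\tau\in[0,1]$ such that
\begin{equation}\label{eq:tau}
\tau\ip{w,d}\le\dn w\,\norm d
\end{equation}
whenever $U,S\subseteq\A$, $|U|<k$, $|S|\le r$, $w\perp\Span U$ and $d\in\Span(U\cup S)$.
\end{definition}

Both numbers depend on $\A$ and not on $f$. The number $\theta_m$ is the best constant in inequality \eqref{eq:tau} when $w=d$ is $m$-sparse. In the analysis, however, $w$ is a gradient and need not be sparse. Condition \eqref{eq:tau} is a dual form of a comparison between the atomic and Euclidean norms. It is closely related to the subspace compatibility constant of \cite{NRWY} and the $\ell_1$ incoherence property of \cite{Tem}.

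Table \ref{tab} compares the two numbers on the atomic sets of \cite[Table 1]{Z}. Each row is verified in a few lines in the appendix.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Atomic set} (normalized) & $\tau_{r,r}^2$ \textbf{is at least} & $\theta_{2r}^2$ \textbf{is at most}\\ \hline
Standard basis of $\R^n$ & $1/\min\{r,n\}$ & $1/\min\{2r,n\}$\\ \hline
$m\times n$ rank-one matrices & $1/\min\{2r,m,n\}$ & $1/\min\{2r,m,n\}$\\ \hline
$G$ disjoint groups & $1/\min\{r,G\}$ & $1/\min\{2r,G\}$\\ \hline
2-ortho basis, coherence $\nu\le1/(2r)$ & $1/(2r)$ & $1/(2r)$\\ \hline
Sign vectors in $\R^n$ & $1/n$ & $1/n$\\ \hline
$n\times n$ orthogonal matrices & $1/n$ & $1/n$\\ \hline
\end{tabular}
\caption{In every row, $\tau_{r,r}\ge\theta_{2r}$.}\label{tab}
\end{table}

\subsection{The Greedy Algorithm}

Fix a precision $\beta\in(0,1]$. The algorithm Greedy$(\A,f,k,\beta)$ starts from $U_0=\emptyset$ and sets $U_t=U_{t-1}\cup\{v_t\}$ for $t=1,\dots,k$. With $U=U_{t-1}$ and $w=\nabla f(B^{(U)})$, the atom $v_t$ is supplied by one of two oracles:
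\begin{align*}
\texttt{PureGreedy}:&\quad g(U\cup\{v_t\})-g(U)\ge\beta\sup_{a\in\A}\big(g(U\cup\{a\})-g(U)\big),\\
\texttt{OMPSel}:&\quad |\ip{w,v_t}|\ge\beta\dn w .
\end{align*}
Let $U^*$ solve $(P)$. We seek a rate $c$ such that, for $1\le t\le k$,
\begin{align}
g(U^*)-g(U_t)&\le(1-c)\big(g(U^*)-g(U_{t-1})\big),\label{eq:step}\\
g(U_t)&\ge\big(1-e^{-ct}\big)\,g(U^*).\label{eq:ratio}
\end{align}
Theorem 2.4 of \cite{Z}, which is derived there for $k=r$ steps, asserts these inequalities for both oracles with
\begin{equation}\label{eq:printed}
c=\beta\,\theta_{2r}^2\,\sigma_{2r}.
\end{equation}

\subsection{Proving the Greedy Bound}

\begin{theorem}[Greedy Convergence Rate]\label{thm:main}
Let $b=\beta$ for \texttt{PureGreedy} and $b=\beta^2$ for \texttt{OMPSel}. For every atomic set $\A$ and every set $U^*$ of at most $r$ atoms, Greedy$(\A,f,k,\beta)$ satisfies \eqref{eq:step} and \eqref{eq:ratio} with
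\[
c=b\,\tau_{k,r}^2\,\sigma_{k+r}.
\]
\end{theorem}

\noindent\textit{Proof of Theorem \ref{thm:main}:}
Write $\tau=\tau_{k,r}$ and $U=U_{t-1}$. We may assume $g(U^*)>g(U)$, since otherwise \eqref{eq:step} follows from monotonicity. Put
\[
x=B^{(U)},\qquad w=\nabla f(x),\qquad d=B^{(U^*)}-x .
\]
Since $x$ maximizes $f$ on $\Span U$, we have $w\perp\Span U$. Let $0<\alpha\le1$, and let $a$ be an atom with $\ip{w,a}\ge\alpha\dn w$. Take $\mu,L$ from \eqref{eq:rsc} at $x$ in $V=\Span(U\cup U^*\cup\{a\})$, a span of at most $k+r$ atoms. With the step length $s=\alpha\tau\frac\mu L\norm d$,
\begin{equation}\label{eq:chain}
\begin{aligned}
g(U\cup\{a\})-g(U)\ \ge\ f(x+sa)-f(x)
&\ \ge\ s\ip{w,a}-\frac L2s^2\\
&\ \ge\ \alpha^2\tau^2\frac\mu L\Big(\ip{w,d}-\frac\mu2\norm d^2\Big)\\
&\ \ge\ \alpha^2\tau^2\sigma_{k+r}\big(g(U^*)-g(U)\big).
\end{aligned}
\end{equation}
The three lines use smoothness, \eqref{eq:tau} and strong concavity, in that order.

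For \texttt{OMPSel}, take $a=\pm v_t$ and $\alpha=\beta$. For \texttt{PureGreedy}, a suitable $a$ exists for every $\alpha<1$, and $v_t$ gains at least $\beta$ times as much as $a$; let $\alpha\to1$. In both cases we obtain \eqref{eq:step}. As $0\le c\le1$, iterating gives $g(U^*)-g(U_t)\le(1-c)^tg(U^*)\le e^{-ct}g(U^*)$, which is \eqref{eq:ratio}.
\done

Setting $k=r$ and reading off Table \ref{tab} gives the following.

\begin{corollary}[Rate with the Original Condition Number]\label{cor:table}
If $\tau_{r,r}\ge\theta_{2r}$, and in particular for every atomic set in Table \ref{tab}, Greedy$(\A,f,r,\beta)$ satisfies \eqref{eq:step} and \eqref{eq:ratio} with $c=b\,\theta_{2r}^2\sigma_{2r}$. This is exactly the printed rate \eqref{eq:printed} for \texttt{PureGreedy} with any $\beta$, and for \texttt{OMPSel} with $\beta=1$.
\end{corollary}

\begin{corollary}[Feature Selection and Low-Rank Optimization]
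For $1\le t\le r$,
\[
g(U_t)\ge\Big(1-\exp\Big(-b\,\frac tq\,\frac{\mu_{2r}}{L_{2r}}\Big)\Big)g(U^*),
\]
where $q=r$ for the standard basis and $q=2r$ for rank-one matrices.
\end{corollary}

This recovers Corollaries 2.5 and 2.6 of \cite{Z}, with $b$ in place of $\beta$. For the standard basis the exponent is better by a factor of two, and at $\beta=1$ it matches \cite{EKDN}.

\subsection{Necessity of the Corrections}\label{sec:need}

Nothing in this subsection is needed for the results above. We use the least squares objectives
\[
f_y(x)=-\tfrac12\norm{x-y}^2 .
\]
For these, $\sigma_m=1$, $g(U)=\frac12\norm{P_Uy}^2$ and $\nabla f_y(B^{(U)})=y-P_Uy$, where $P_U$ is the orthogonal projection onto $\Span U$.

\paragraph{The precision.}
Take the standard basis of $\R^2$, $k=r=1$ and $y=(1,\beta)$. Then \texttt{OMPSel} may return the second basis vector, giving $g(U_1)=\beta^2g(U^*)$. Since $\theta_2^2=1/2$, the rate \eqref{eq:printed} would imply $\beta^2\ge1-e^{-\beta/2}$. This fails at $\beta=1/4$, where the left side is $0.0625$ and the right side exceeds $0.11$. With the rate of Theorem \ref{thm:main}, \eqref{eq:step} is an equality here, because $\tau_{1,1}=1$. The factor $\beta^2$ is the one already found in \cite{Tem,KEDN,Loc}.

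\paragraph{The condition number.}
The argument in \cite{Z} replaces the gradient $w$ by its projection $p$ onto $\Span(U_r\cup U^*)$. The definition of $\theta_{2r}$ supplies an atom $a$ that is well correlated with $p$. But $a$ need not lie in that span, so $\ip{p,a}$ need not equal $\ip{w,a}$. No other argument can close this gap.

\begin{proposition}[Failure of the Printed Rate]\label{prop:counter}
Let $k=r=2$, $\beta=1$ and $0<\delta<1/2$. There are a finite atomic set in $\R^5$ with $\theta_4^2\ge1/5$ and an objective $f_y$ such that every run of either oracle has
\[
g(U_2)\le32\delta^2\,g(U^*),\qquad g(U^*)>0 .
\]
\end{proposition}

The rate \eqref{eq:printed} predicts $g(U_2)/g(U^*)\ge1-e^{-2/5}>0.32$, whereas $\delta=1/20$ gives a ratio of at most $0.08$. So \eqref{eq:ratio} fails, and hence so does \eqref{eq:step}. Letting $\delta\to0$ shows that lower bounds on $\theta_{2r}$ and $\sigma_{2r}$ imply no positive approximation ratio at all.

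\medskip
\noindent\textit{Proof of Proposition \ref{prop:counter}:}
Let $e_0,\dots,e_4$ be the standard basis of $\R^5$, and put
\begin{gather*}
z=e_0+e_2+e_3+e_4,\qquad h=e_1+\delta z,\qquad y=e_0+2\delta(e_2-e_3),\\
\A=\{\pm e_1,\ \pm e_2,\ \pm e_3,\ \pm e_4,\ \pm h/\norm h\}.
\end{gather*}
A $4$-sparse vector $\xi=(\xi_0,\dots,\xi_4)$ is a combination of $e_1,e_2,e_3,e_4,h$ that omits at least one of them. If it omits $h$, then $\xi_0=0$. If it omits $e_1$, then $\xi_0=\delta\xi_1$. If it omits $e_j$ with $j\ge2$, then $\xi_0=\xi_j$. In every case $|\xi_0|\le\max_{j\ge1}|\xi_j|\le\dn\xi$. Hence $\norm\xi^2\le5\dn\xi^2$, and $\theta_4^2\ge1/5$.

We now follow the algorithm, ignoring signs of atoms. For $U=\emptyset$, $\{e_2\}$ or $\{e_3\}$, the gradient $w$ is $y$, $e_0-2\delta e_3$ or $e_0+2\delta e_2$, respectively. In each case $w$ is orthogonal to $e_1$, $e_4$ and $U$, and
\[
|\ip{w,h}|\le\delta(1+2\delta)<2\delta,\qquad \norm h\ge\norm{h-P_Uh}\ge1 .
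\]
So the atom $h/\norm h$ has correlation less than $2\delta$ with $w$, and its gain $\ip{w,h}^2/(2\norm{h-P_Uh}^2)$ is less than $2\delta^2$. An unused atom among $e_2,e_3$ has correlation $2\delta$ and gain $2\delta^2$. Both oracles must therefore produce $U_2=\{e_2,e_3\}$, and $g(U_2)=4\delta^2$.

On the other hand $z\in\Span\{e_1,h\}$, so $g(U^*)\ge\ip{y,z}^2/(2\norm z^2)=1/8$.
\done

Misleading a greedy algorithm with two nearly parallel atoms is a known device; see Altschuler et al.\ \cite[Appendix A.3]{Alt}. A perturbed basis vector like $h$ also appears in \cite[Section 2]{Z}, where it serves to make $\theta_r$ small. The new feature of our example is that $\theta_{2r}$ fails to detect the obstruction.

One could repair the argument of \cite{Z} by admitting, in the definition of $\theta_{2r}$, only atoms inside the span under consideration. Theorem \ref{thm:main} contains that repair. Indeed, if $\theta'$ is the resulting constant and $p=P_{U\cup S}w$, then $\ip{p,a}=\ip{w,a}$ for those atoms. Hence $\theta'\ip{w,d}\le\theta'\norm p\norm d\le\dn w\norm d$ for $d\in\Span(U\cup S)$, so $\theta'\le\tau_{r,r}$.

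More generally, the chain \eqref{eq:chain} recovers every one-step bound for \texttt{PureGreedy} that is valid for least squares from a given active set.

\begin{proposition}[Sharpness of the Argument]
Fix $U\subseteq\A$ with $|U|<k$, and $\rho\in[0,1]$. Suppose that for every objective $f_y$ and every set $S$ of at most $r$ atoms,
\begin{equation}\label{eq:ls}
\sup_{a\in\A}\big(g(U\cup\{a\})-g(U)\big)\ge\rho^2\big(g(S)-g(U)\big).
\end{equation}
Then for every $f$ satisfying \eqref{eq:rsc}, a \texttt{PureGreedy} step from $U$ satisfies \eqref{eq:step} with $c=\beta\rho^2\sigma_{k+r}$. For $U=\emptyset$, the largest such $\rho$ is exactly $\tau_{1,r}$.
\end{proposition}

\noindent\textit{Proof:}
Let $w\perp\Span U$ and $|S|\le r$, and put $N(w)=\sup_{a\in\A}\norm{P_{U\cup\{a\}}w}$. Write $p=P_{U\cup S}w$ as $z-u$ with $z\in\Span S$ and $u\in\Span U$, and take $y=u+w$. Then $B^{(U)}=u$, the left side of \eqref{eq:ls} equals $\frac12N(w)^2$, and
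\[
g(S)-g(U)\ge f_y(z)-f_y(u)=\tfrac12\norm w^2-\tfrac12\norm{w-p}^2=\tfrac12\norm p^2 .
\]
Thus $N(w)\ge\rho\norm p$, and so $\rho\ip{w,d}\le N(w)\norm d$ for all $d\in\Span(U\cup S)$. This is \eqref{eq:tau} with $\rho$ and $N$ in place of $\tau$ and $\dn\cdot$.

Now let $f$ be general and $w=\nabla f(B^{(U)})$. For each $\alpha\in(0,1)$ there are an atom $a$ and a unit vector $v\in\Span(U\cup\{a\})$ with $\ip{w,v}\ge\alpha N(w)$. The chain \eqref{eq:chain} holds with $\rho$ in place of $\tau$ and the step taken along $v$. Letting $\alpha\to1$ proves the first claim.

If $U=\emptyset$, then $N=\dn\cdot$, so $\rho\le\tau_{1,r}$. Conversely, \eqref{eq:chain} shows that $\rho=\tau_{1,r}$ satisfies \eqref{eq:ls}.
\done

\section{Discussion and Remarks}

The route in \cite{Z} passes through a lemma on gradient norms, a rate in the ambient space, an auxiliary projected problem, and an induction identifying the greedy runs on the two problems. The weak submodularity proofs \cite{EKDN,KEDN} first bound a submodularity ratio by summing over orthogonal atoms, and treat the linear oracle in a separate theorem. Temlyakov's proof \cite{Tem} is the closest in method. Under somewhat different hypotheses, it compares the iterates with both a sparse vector and the global optimum, which leads to a case analysis and an additive error. The proof of Theorem \ref{thm:main} needs none of these steps. It applies each of three defining inequalities once, and serves both oracles.

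For an atomic set outside Table \ref{tab}, the quantity to estimate is $\tau_{k,r}$. Proposition \ref{prop:counter} shows that an estimate of $\theta_{2r}$ cannot take its place. We make no claim here about the other results of \cite{Z}, on forward-backward schemes and submodularity ratios.

\appendix
\section{Computing the Bounds in Table \ref{tab}}

Let $U,S,w,d$ be as in \eqref{eq:tau}, with $k=r$. Suppose $d=\sum_i\lambda_ia_i$ with $a_i\in\A$, and at most $q$ of the $a_i$ are not orthogonal to $w$. Then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\ip{w,d}\le\sqrt q\,\norm\lambda_2\,\dn w .
\end{equation}
For the upper bounds on $\theta_{2r}$, it suffices to exhibit one $2r$-sparse vector.

\subsubsection*{Standard Basis}
Expand $d$ in the basis, so that $\norm\lambda_2=\norm d$. Since $w\perp\Span U$, \eqref{eq:cs} applies with $q=\min\{r,n\}$. A sum of $\ell=\min\{2r,n\}$ distinct basis vectors has norm $\sqrt\ell$ and dual atomic norm $1$, so $\theta_{2r}^2\le1/\ell$.

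\subsubsection*{Rank-One Matrices}
The rank of $d$ is at most $q=\min\{2r,m,n\}$. Apply \eqref{eq:cs} to its singular value decomposition, for which $\norm\lambda_2$ is the Frobenius norm $\norm d$. The matrix $\sum_{i\le q}e_ie_i^\top$ has Frobenius norm $\sqrt q$ and dual atomic (operator) norm $1$, so $\theta_{2r}^2\le1/q$.

\subsubsection*{Disjoint Groups}
In this variant of \cite{Z}, a step adds a whole group of coordinates. Take as atoms the unit vectors supported in one group, and read $\Span U$ throughout as the coordinate subspace of the groups met by $U$. The group chosen by \texttt{OMPSel} is represented by its atom best correlated with $w$. The proof of Theorem \ref{thm:main} is then unchanged. Splitting $d$ into its orthogonal group components gives \eqref{eq:cs} with $\norm\lambda_2=\norm d$ and $q=\min\{r,G\}$. A sum of atoms from $\min\{2r,G\}$ distinct groups gives the bound on $\theta_{2r}$.

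\subsubsection*{2-Ortho Basis}
Let $\{\phi_i\}$ and $\{\psi_j\}$ be orthonormal bases of $\R^n$ with $\nu=\max_{i,j}|\ip{\phi_i,\psi_j}|\le1/(2r)$. Expand $d$ in the atoms of $U\cup S$, using $r_1$ vectors of the first basis and $r_2$ of the second, with coefficients $\lambda=(\lambda',\lambda'')$. Since $2\nu\sqrt{r_1r_2}\le\nu(r_1+r_2)\le1$,
\[
\norm d^2\ge\norm\lambda_2^2-2\nu\norm{\lambda'}_1\norm{\lambda''}_1
\ge\norm\lambda_2^2-\norm{\lambda'}_2\norm{\lambda''}_2\ge\tfrac12\norm\lambda_2^2 .
\]
Now \eqref{eq:cs} with $q=r$ gives $\tau_{r,r}^2\ge1/(2r)$.

By Parseval's identity $\nu\ge n^{-1/2}$, so $2r\le n$. The vector $\phi_1+\dots+\phi_{2r}$ has norm $\sqrt{2r}$ and dual atomic norm at most $\max\{1,2r\nu\}=1$. Hence $\theta_{2r}^2\le1/(2r)$.

\subsubsection*{Sign Vectors and Orthogonal Matrices}
In both cases the atoms are normalized by $n^{-1/2}$. Thus $\sqrt n\,\dn w$ is the $\ell_1$ norm of $w$ for sign vectors, and the nuclear norm of $w$ for orthogonal matrices. Each is at least $\norm w$, so $\ip{w,d}\le\sqrt n\,\dn w\norm d$ and $\tau_{r,r}^2\ge1/n$.

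The vector $e_1$ is half the difference of two sign vectors, and $e_1e_1^\top$ is half the difference of $I$ and $\operatorname{diag}(-1,1,\dots,1)$. Both are $2$-sparse, with norm $1$ and dual atomic norm $n^{-1/2}$. Hence $\theta_{2r}^2\le1/n$.

\end{document}
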